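# Projection regression depth in high dimensions: exact asymptotic value and linear-time computation for normal carriers

Claude

*Autonomous unpublished manuscript*

**Abstract.** The known exact algorithms for the projection regression depth (PRD) take time exponential in the dimension $p$. This article evaluates and computes the PRD when $p\to\infty$ and $n/p\to\infty$, at any rates, for uncontaminated samples with standard normal carriers and independent errors. The errors have median zero and a density that is continuous and positive at zero. For regression through the origin, the unfitness of every nonrandom $\beta$ is found in closed form up to a factor $1+o_P(1)$. With an intercept, the same holds for nonrandom $\beta$ that have the true intercept and lie within $O(\sqrt{p/n})$ of the true parameter. For these $\beta$ and any fixed $\varepsilon>0$, a deterministic algorithm of cost $O(np)$ finds, with probability tending to one, a direction attaining a fraction $1-\varepsilon$ of the unfitness. The asymptotic unfitness of the PRD induced median is determined as well. The same constants govern regression depth, and they show that the halfspace depth of the center in a normal sample is $\frac12-(1.0906\ldots+o_P(1))\sqrt{p/n}$.

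## 1. Introduction

Two location depths have well-known counterparts in regression. The regression depth (RD) of Rousseeuw and Hubert (1999) (RH99) descends from halfspace depth. The projection regression depth (PRD) of Zuo (2018), built on the estimates of Maronna and Yohai (1993), descends from projection depth. Both rank candidate parameters in the model
$$y=w'\beta_0+e,\qquad \beta_0\in\mathbb R^p,$$
where $w=x$ or $w=(1,x')'$. For a sample of size $n$, put $r_i(\beta)=y_i-w_i'\beta$ and
$$\mathrm{Med}_v(\beta)=\operatorname*{Med}_{i:\,w_i'v\ne0}\Big\{\frac{r_i(\beta)}{w_i'v}\Big\},\qquad U(\beta)=\sup_{v\in\mathbb S^{p-1}}|\mathrm{Med}_v(\beta)|.$$
The unfitness of $\beta$ is $\mathrm{UF}(\beta)=U(\beta)/\mathrm{MAD}\{y_i\}$, and $\mathrm{PRD}(\beta)=1/(1+\mathrm{UF}(\beta))$. The induced median $T^*_{PRD}$ minimizes $U$. The denominator does not involve $\beta$ or $v$, so we work with $U$.

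Zuo (2019) (Z19) opened the study of the computation of $U$; see also Zuo (2020). The exact method of Z19 allows for up to $O(n^{p(p-1)})$ pieces of the sphere, so three approximate algorithms were offered for practical use. In Example 2.4.4 of Z19 they are run at the true parameter on normal data with $p=20$ and $n=100$. Their mean outputs are $0.53$, $0.42$ and $1.17$, and no exact value is available for comparison.

Two questions arise. What is the true value in high dimensions? Can a fast algorithm reach it? Worst-case results are discouraging, since halfspace depth and RD are intractable when $p$ varies (Johnson and Preparata (1978), Amenta et al. (2000)).

We answer both questions for standard normal carriers and independent errors with median zero and density $f$, continuous and positive at $0$, when $p\to\infty$ and $n/p\to\infty$. Write
$$\rho=\sqrt{p/n},\qquad c_n=\frac{\rho}{2f(0)},\qquad \theta=1+\frac{\|\beta-\beta_0\|^2}{c_n^2}.$$
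For $\theta\ge1$ define
$$\Psi(\theta)=\frac1{t^3}+2\int_0^t\frac{ds}{1+s^4},\quad\text{where } t\in(0,1]\text{ solves }\ \theta=1+\frac{(1-t^4)\sqrt{1+t^4}}{t^6}.\tag{1}$$
The function $\Psi$ is continuous and increasing, $\Psi(\theta)\sim\sqrt\theta$ as $\theta\to\infty$, and
$$\Psi(1)=1+\frac{\pi+2\log(1+\sqrt2)}{2\sqrt2}=2.7339\ldots$$
Call a nonrandom sequence $\beta$ *admissible* if the model has no intercept, or if $\beta$ has the intercept of $\beta_0$ and $\|\beta-\beta_0\|=O(\rho)$. There are three main results.

1. For admissible $\beta$, $\;U(\beta)=(1+o_P(1))\,c_n\Psi(\theta)$.
2. For admissible $\beta$, $O(\varepsilon^{-1}\log\varepsilon^{-1})$ passes through the data yield a direction attaining $(1-\varepsilon)U(\beta)$, with probability tending to one. At $\beta_0$, any $e^{o(p)}$ directions drawn independently of the data attain only a vanishing fraction.
3. $\inf_\beta U(\beta)=(\kappa+o_P(1))\,c_n$, where $\kappa$ is given by a one-dimensional variational formula and $2.221<\kappa<2.231$.

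To our knowledge only the order $\sqrt{p/n}$ of these quantities was known, and no polynomial-time algorithm had been shown to attain them.

The closest earlier work concerns the perceptron. At $\beta_0$ our problem reduces to fitting random labels by a halfspace with the fewest errors, which Gardner and Derrida (1988) studied by the replica method. By the same nonrigorous method, Györgyi and Reimann (1997) analyzed a limit of many patterns and high temperature and found continuous replica symmetry breaking.

When $n/p$ has a finite limit, Montanari and Zhou (2024) characterize the values reached by message passing algorithms, and Huang, Sellke and Sun (2026) study the corresponding algorithmic threshold. OpenAI (2026) gives a variational formula for the free energy with a bounded continuous potential. Whether the algorithmic value equals the true optimum depends on a "no overlap gap" condition for the objective at hand. Here we prove that the two values agree for the depth problem when $n/p\to\infty$, and we evaluate them.

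Several tools are borrowed. The upper bound passes to a spin glass by Lindeberg's method (Chatterjee (2005)), in the spirit of Dembo, Montanari and Sen (2017), and then uses the ground state formula of Chen and Sen (2017). Our algorithm is a Gram–Schmidt form of the incremental methods of Subag (2021), Montanari (2019) and Sellke (2024). Its analysis uses the conditioning technique of Bolthausen (2014). The two bounds meet because of a concavity property of the arcsine function (Lemma 2.2), which holds on precisely the range that is needed.

The article proceeds as follows. Section 2 treats the value and the computation of the PRD. Section 3 treats the depth of the median. Section 4 gives the consequences for RD and halfspace depth, and Section 5 concludes.

## 2. Computation of PRD

### 2.1 The computation problem

The observations are i.i.d., and the following are assumed throughout.

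**(A1)** $x\sim N(0,I_d)$, and either $w=x$ (so $d=p$) or $w=(1,x')'$ (so $d=p-1$).

**(A2)** $e$ is independent of $x$. Its distribution function $F$ has $F(0)=1/2$ and a density $f$ that is continuous and positive at $0$.

**(A3)** $p\to\infty$ and $\rho\to0$.

The standard normal density and distribution function are $\varphi$ and $\Phi$. Without an intercept, $(0,u)$ means $u$. An event holds *with overwhelming probability* (w.o.p.) if it fails with probability at most $e^{-cp}$, for some $c>0$ and all large $n$. We write $A_n\approx B_n$ if, for every $\eta>0$, $|A_n-B_n|\le\eta$ w.o.p.

**Lemma 2.1.** There is a function $\omega$ on $(0,1]$, with $\omega(\eta)\to0$ as $\eta\to0$, that has the following property. Let $z_i$ be i.i.d. in dimension at most $p+1$, and fix $\eta$. Let $\mathcal G$ be a class of functions, each bounded by $2$, determined by the signs of four affine forms, and nonzero with probability at most $\eta$. Then w.o.p.
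$$\sup_{g\in\mathcal G}\frac1{\sqrt{np}}\Big|\sum_i\{g(z_i)-Eg(z_i)\}\Big|\le\omega(\eta).$$

**Proof.** Each $g$ is a bounded combination of at most $81$ indicators of sign cells of probability at most $\eta$. These cells form a class of VC dimension $V=O(p)$. For such a class, the expected maximal deviation of empirical from true probabilities is at most $C\sqrt{\eta\log(C/\eta)V/n}$ once $n/V$ is large (Boucheron, Lugosi and Massart (2013), Theorem 13.7). By the bounded differences inequality, the deviation exceeds its mean by $\eta\rho$ with probability at most $e^{-2\eta^2p}$. ∎

We first replace medians by sums of signs. Put
$$Z(\beta,v)=\frac1{\sqrt{np}}\sum_i\operatorname{sgn}(r_i(\beta))\operatorname{sgn}(w_i'v),\qquad Z^*(\beta)=\sup_{v\in\mathbb S^{p-1}}Z(\beta,v),$$
and let $\mu(v)=E[w\operatorname{sgn}(w'v)]$ and $N(v)=v'\mu(v)=E|w'v|$.

**Proposition 2.1.** We have $N(v)\ge\sqrt{2/\pi}$, with equality for $v=(0,u)$. Moreover, uniformly over $v\in\mathbb S^{p-1}$ and $\beta=\beta_0+c_nb$ with $b$ in a ball of fixed radius:

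(i) $Z(\beta,v)=Z(\beta_0,v)-b'\mu(v)+o_P(1)$, and $Z(\beta_0,v)=O_P(1)$;

(ii) $\mathrm{Med}_v(\beta)=c_n\{Z(\beta,v)/N(v)+o_P(1)\}$.

**Proof.** For the first claim, let $g\sim N(0,1)$. We need $A(a):=E|a+g|-\sqrt{2(1+a^2)/\pi}\ge0$ for $a\ge0$. The function $A''(a)=\sqrt{2/\pi}\{e^{-a^2/2}-(1+a^2)^{-3/2}\}$ is first positive and then negative. Also $A'(0)=0<A'(\infty)$. Hence $A'\ge0$, and $A(0)=0$ gives the claim.

(i) Let $\delta=c_nb$. The function $\{\operatorname{sgn}(e-w'\delta)-\operatorname{sgn}e\}\operatorname{sgn}(w'v)$ vanishes unless $|e|\le|w'\delta|$, and this event has uniformly vanishing probability. The mean of the function is
$$-2E[\{F(w'\delta)-\tfrac12\}\operatorname{sgn}(w'v)]=-2f(0)\delta'\mu(v)+o(\|\delta\|),$$
uniformly, since $F$ is differentiable at $0$ and $E(w'\delta)^2=\|\delta\|^2$. Both assertions now follow from Lemma 2.1.

(ii) For bounded $\tau$, part (i) gives
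$$\frac1{\sqrt{np}}\sum_{w_i'v\neq0}\operatorname{sgn}\Big(\frac{r_i(\beta)}{w_i'v}-c_n\tau\Big)=Z(\beta+c_n\tau v,v)=Z(\beta,v)-\tau N(v)+o_P(1).$$
The median is at least $c_n\tau$ if this sum is positive, and at most $c_n\tau$ if it is negative. Take $\tau=Z(\beta,v)/N(v)\pm\eta$. ∎

Since $Z$ is odd in $v$, on the same range of $\beta$ we obtain
$$\sqrt{\pi/2}\,\sup_{\|u\|=1}Z(\beta,(0,u))-o_P(1)\ \le\ U(\beta)/c_n\ \le\ \sqrt{\pi/2}\,Z^*(\beta)+o_P(1).\tag{2}$$

### 2.2 Theoretical results

Let $\Gamma$ be the set of positive, nonincreasing, concave functions on $[0,1)$. For a power series $\xi$ with nonnegative coefficients and $\xi(0)=0$, put
$$\mathcal P(\gamma;\xi)=\frac12\Big\{\xi'(0)\gamma(0)+\int_0^1\Big(\xi''\gamma+\frac1\gamma\Big)\Big\},\qquad \mathcal Q(\xi)=\inf_{\gamma\in\Gamma}\mathcal P(\gamma;\xi).$$
For a polynomial $\xi$, let $H_\xi$ be the centered Gaussian process on $\mathbb S^{d-1}$ with covariance $\xi(u'\tilde u)/d$. We use two known facts as $d\to\infty$, in the form given by Huang and Sellke (2023) (HS23).

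**(F1)** $\max_uH_\xi(u)\to\mathcal Q(\xi)$ in probability, and hence in mean by Gaussian concentration (Chen and Sen (2017), Theorem 1; HS23, Theorem 2.1).

**(F2)** Suppose $\xi'(0)=0$, and fix $k$ and $\eta>0$. With probability tending to one there are $k$ unit vectors, with pairwise inner products in $[-\eta,\eta]$, at each of which $H_\xi\ge\mathcal Q(\xi)-\eta$ (HS23, Corollary 1.7 and Remark 1.8). Also, with probability tending to one, $H_\xi$ has a Lipschitz constant depending only on $\xi$ (HS23, Proposition 2.12).

In those references $\gamma$ is bounded away from zero and may be taken Lipschitz. For polynomial $\xi$ this gives the same infimum: replace $\gamma$ near $1$ by a tangent line and add a small constant.

The series relevant to us is $\xi_0(q)=\arcsin q-q$. For $\theta\ge0$ set
$$Q(\theta)=\mathcal Q(\theta q+\xi_0),\qquad \zeta(q)=\theta+\xi_0'(q)=\theta-1+(1-q^2)^{-1/2}.$$
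Note that $\zeta'(q)=q(1-q^2)^{-3/2}$ does not depend on $\theta$.

**Lemma 2.2.** Let $\theta\ge1$, let $t$ be as in (1), and put $q_*=(1+t^4)^{-1/2}\in[2^{-1/2},1)$. Then $q_*\zeta'(q_*)=\zeta(q_*)$ and
$$Q(\theta)\le\sqrt{q_*\zeta(q_*)}+\int_{q_*}^1\sqrt{\zeta'}=\Psi(\theta).$$

**Proof.** The equation $q\zeta'(q)=\zeta(q)$ reads $\theta-1=(2q^2-1)(1-q^2)^{-3/2}$, which is the equation in (1). The substitution $q=(1+s^4)^{-1/2}$ gives $\sqrt{q_*\zeta(q_*)}=t^{-3}$ and $\int_{q_*}^1\sqrt{\zeta'}=2\int_0^t(1+s^4)^{-1}ds$.

The function $\gamma_0=(\zeta')^{-1/2}=q^{-1/2}(1-q^2)^{3/4}$ is decreasing and satisfies
$$\frac{\gamma_0''}{\gamma_0}=\frac34\Big\{\frac1{q^2}-\frac{q^2}{(1-q^2)^2}\Big\}.\tag{3}$$
It is therefore concave exactly on $[2^{-1/2},1)$. Thus $\gamma(q)=\gamma_0(\max\{q,q_*\})$ belongs to $\Gamma$, and
$$\mathcal P(\gamma;\theta q+\xi_0)=\frac12\Big\{\zeta(q_*)\gamma_0(q_*)+\frac{q_*}{\gamma_0(q_*)}\Big\}+\int_{q_*}^1\sqrt{\zeta'}.$$
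Finally, $\gamma_0(q_*)^2=q_*/\zeta(q_*)$. ∎

**Lemma 2.3.** Let $Y_1,\dots,Y_n$ be i.i.d. centered vectors with at most $e^{Cp}$ coordinates. Suppose $\max_jEe^{|Y_{1j}|}\le C$ and $E\max_j\sum_iY_{ij}^2\le Cn$. Let $G$ be centered normal with the covariance of $Y_1$. Then, for any constants $m_j$,
$$\max_j\Big\{m_j+\frac1{\sqrt{np}}\sum_iY_{ij}\Big\}=E\max_j\Big\{m_j+\frac{G_j}{\sqrt p}\Big\}+o_P(1).$$

**Proof.** Let $j^*$ be a maximizing index. The one-sided Efron–Stein inequality bounds the variance of the left side by $(np)^{-1}(E\sum_iY_{ij^*}^2+n\max_jEY_{1j}^2)=O(1/p)$. It remains to compare expectations.

Let $\tau=\rho^{-1/3}$ and replace each maximum by $(\tau p)^{-1}\log\sum_j\exp(\tau p\,\cdot)$. The error is $O(1/\tau)$. Now exchange the $Y_i$, one at a time, for independent copies of $G$. Given the other summands, $Y_i$ contributes $(\tau p)^{-1}\chi(\tau\rho)$. Here $\chi(s)=\log\langle e^{sY_i}\rangle$, and $\langle\cdot\rangle$ is an average over $j$ with weights independent of $Y_i$.

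The expectations of $\chi'(0)$ and $\chi''(0)$ are unchanged by the exchange. Also
$$|\chi'''(s)|\le8\langle|Y_i|^3e^{sY_i}\rangle/\langle e^{sY_i}\rangle\le8\langle|Y_i|^3e^{sY_i}\rangle\langle e^{-sY_i}\rangle.$$
By the Cauchy–Schwarz inequality this has bounded expectation for $0\le s\le1/4$, and the same is true with $G$ in place of $Y_i$. The $n$ exchanges cost $O(n(\tau p)^{-1}(\tau\rho)^3)=O(\rho^{1/3})$. ∎

Let $s_i=\operatorname{sgn}e_i$ and $\bar g=(np)^{-1/2}\sum_is_ix_i$. Then $\|\bar g\|\to1$ in probability.

**Proposition 2.2.** (i) If $\beta=\beta_0+c_n(0,b)$, with $b$ nonrandom and $1+\|b\|^2\to\theta<\infty$, then $\sqrt{\pi/2}\,Z^*(\beta)\le Q(\theta)+o_P(1)$.

(ii) If $\tilde\beta=\beta_0+c_n(0,\bar g)$, then $\sqrt{\pi/2}\,Z^*(\tilde\beta)\le Q(0)+o_P(1)$.

**Proof.** Write $\operatorname{sgn}(w'v)=\operatorname{sgn}(a+x'u)$ with $\|u\|=1$ and $a\in[-\infty,\infty]$. Without an intercept, $a=0$. The slope part of $\mu(v)$ is $2\varphi(a)u$. By Proposition 2.1(i), we must bound the supremum over $(a,u)$ of
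$$\frac1{\sqrt{np}}\sum_iY_i(a,u)-e^{-a^2/2}b'u,\qquad Y_i(a,u)=\sqrt{\pi/2}\;s_i\{\operatorname{sgn}(a+x_i'u)-2\lambda\varphi(a)x_i'u\}.$$
In (i), $\lambda=0$. In (ii), $\lambda=1$, $b=0$, and we put $\theta=0$.

*Discretization.* Take a finite set of real $a$ whose images under $\Phi$ are $\eta$-dense in $[0,1]$. Take also an $\eta$-net $\mathcal N$ of $\mathbb S^{d-1}$ with $|\mathcal N|\le(3/\eta)^d$. Move $(a,u)$ to a nearest grid point. The probability that $\operatorname{sgn}(a+x'u)$ changes, and the change in $\varphi(a)u$, both tend to zero uniformly as $\eta\to0$. By Lemma 2.1 and the boundedness of $b$ and $\bar g$, it suffices to bound the maximum over $\mathcal N$ for fixed $a$ and $\eta$.

*The Gaussian process.* Put $q=u'\tilde u$. By the Hermite expansion, $E[\operatorname{sgn}(a+x'u)\operatorname{sgn}(a+x'\tilde u)]$ is a power series in $q$ with nonnegative coefficients summing to one. Its derivative is four times the bivariate normal density at $(a,a)$, namely $(2/\pi)(1-q^2)^{-1/2}e^{-a^2/(1+q)}$. Hence $Y_1(a,\cdot)$ has covariance
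$$\text{const}+(1-\lambda)e^{-a^2}q+\xi_a(q),\qquad \xi_a(0)=0,\quad \xi_a'(q)=\frac{e^{-a^2/(1+q)}}{\sqrt{1-q^2}}-e^{-a^2}.$$
Lemma 2.3 applies, because the matrix with rows $x_i'$ has expected squared operator norm $O(n)$.

The resulting Gaussian process is a sum of independent processes, one for each power of $q$. The constant term does not affect the expected maximum. The terms of degree above $D$ contribute at most
$$\{2p^{-1}\log|\mathcal N|\,(\xi_a(1)-\xi_a^D(1))\}^{1/2},$$
where $\xi_a^D$ is the truncation of $\xi_a$ at degree $D$. This is arbitrarily small for large fixed $D$.

After dropping these terms, enlarge $\mathcal N$ to the sphere. The linear term, including $-e^{-a^2/2}b'u$, has a coefficient vector whose norm tends in mean to $e^{-a^2/2}\sqrt\theta$. The remaining terms are independent of it and rotation invariant in law. So, with error $o(1)$, the linear term can be replaced by a centered one with covariance $\theta e^{-a^2}q/d$. By (F1), the expected maximum tends to
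$$\mathcal Q(\theta e^{-a^2}q+\xi_a^D)\le\mathcal Q(\theta q+\xi_a).$$

*The value $a=0$ is the worst.* It remains to show $\int\xi_a''\gamma\le\int\xi_0''\gamma$ for $\gamma\in\Gamma$. We may assume the right side is finite, which forces $\gamma(1-)=0$. Then $\gamma$ is a nonnegative mixture of the functions $1-\max\{q,s\}$, $0\le s<1$, and
$$\int_0^1\xi_a''(q)(1-\max\{q,s\})\,dq=\int_s^1\xi_a'.$$
By concavity, $1-e^{-a^2/(1+q)}\ge(1-e^{-a^2})/(1+q)$ for $q\ge0$. Therefore
$$\int_s^1(\xi_0'-\xi_a')\ge(1-e^{-a^2})\int_s^1\Big\{\frac1{(1+q)\sqrt{1-q^2}}-1\Big\}dq=(1-e^{-a^2})(1-s)\Big\{\frac1{\sqrt{1-s^2}}-1\Big\}\ge0.\quad∎$$

### 2.3 Approximate computation

The algorithm moves from the origin to the unit sphere in orthogonal steps, with squared radii $0=q_0<q_1<\dots<q_K=1$. Given $\theta\ge1$ and an integer $J\ge3$, we use $K=2J$ and the schedule
$$q_{k+1}=\frac{q_*\zeta(q_k)}{\zeta(q_*)}\quad(0\le k<J),\qquad q_{J+j}=1-(1-q_J)(1-j/J)^4\quad(1\le j\le J).\tag{4}$$
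The name of the algorithm continues the numbering in Z19.

**Approximate algorithm AA-UF-4**

**Input:** the data, $\beta$ and $J$. **Output:** a number $\hat U_J(\beta)\le U(\beta)$.

(a) Set $X_i=\operatorname{sgn}(r_i(\beta))x_i$ and $\hat\theta=\max\{1,(\lceil J\|\sum_iX_i\|^2/(np)\rceil+1)/J\}$. Form the schedule (4) for $\hat\theta$, and set $m_0=0$.

(b) For $k=0,\dots,K-1$, compute
$$\sum_iX_i\exp\Big\{-\frac{(X_i'm_k)^2}{2(1-q_k)}\Big\}.$$
Orthogonalize this vector against $v_1,\dots,v_k$ and normalize it to obtain $v_{k+1}$. Set $m_{k+1}=m_k+\sqrt{q_{k+1}-q_k}\,v_{k+1}$.

(c) Return the larger of $|\mathrm{Med}_v(\beta)|$ at $v=(0,v_1)$ and at $v=(0,m_K)$.

If a zero vector occurs in (b), use only $v_1$ in (c), or return $0$ if $v_1$ is undefined. The overall cost is $O(Jnp+J^2p)$ arithmetic operations and exponentials, plus the solution of one scalar equation. The algorithm uses neither $f$ nor $\beta_0$.

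For any schedule define, with the convention $\zeta(q_{-1})=0$,
$$V(q;\theta)=\sum_{k=0}^{K-1}\sqrt{(q_{k+1}-q_k)\{\zeta(q_k)-\zeta(q_{k-1})\}}.$$

**Lemma 2.4.** The schedule (4) is strictly increasing, and $V(q;\theta)\ge(1-CJ^{-1}\log J)\Psi(\theta)$ for an absolute constant $C$.

**Proof.** For $k\le J$ let $h_k=q_*-q_k$. Then $h_{k+1}=\int_{q_k}^{q_*}\zeta'(s)\,ds/\zeta'(q_*)$. Since $\zeta'$ is convex and $\zeta'(0)=0$, the ratio $\zeta'(s)/\zeta'(q_*)$ is at most $s/q_*$. Hence $0<h_{k+1}\le h_k-h_k^2/2$, and induction gives $h_J\le2/(J+2)$. The first $J$ terms of $V$ sum to
$$q_J\sqrt{\zeta(q_*)/q_*}\ge(1-3/J)\sqrt{q_*\zeta(q_*)}.$$

For $k>J$ put $\Delta_k=q_k-q_{k-1}$ and $I_k=\int_{q_{k-1}}^{q_k}\sqrt{\zeta'}$. Since $\sqrt{\zeta'(q)}\le(1-q)^{-3/4}$, we have $I_k\le4/J$. By the Cauchy–Schwarz inequality, for $J<k<2J$ the $k$th term of $V$ is at least
$$\sqrt{\Delta_{k+1}/\Delta_k}\;I_k\ge\Big(1-\frac6{2J-k+1}\Big)I_k.$$
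These terms sum to at least $\int_{q_J}^1\sqrt{\zeta'}-O(J^{-1}\log J)$. As $q_J<q_*$ and $\Psi\ge1$, Lemma 2.2 completes the proof. ∎

**Proposition 2.3.** Suppose the rows $X_i'$ of the $n\times d$ matrix $X$ are i.i.d. $N(\nu,I_d)$, with $1+\|\nu\|^2/\rho^2\to\theta<\infty$. Run step (b) with any fixed schedule. Then
$$\frac{\|\sum_iX_i\|^2}{np}\approx\theta,\qquad\frac1{\sqrt{np}}\sum_i\operatorname{sgn}(X_i'm_K)\approx\sqrt{2/\pi}\;V(q;\theta).$$

**Proof.** Let $\psi_k$ be twice the $N(0,1-q_k)$ density, applied to vectors coordinatewise. The vector computed in step (b) is a positive multiple of $X'\psi_k(Xm_k)$.

*Conditioning.* Let $z_0,\dots,z_{K-1}\in\mathbb R^n$ be the Gram–Schmidt orthonormalization of the vectors $\psi_k(Xm_k)$. The vector $z_0$ is constant. Let $L_k$ project onto the span of $z_0,\dots,z_{k-1}$, and let $R_k$ project onto the span of $v_1,\dots,v_k$. By induction $X'z_j$ lies in the range of $R_{j+1}$, and
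$$\ell_kv_k=(I-R_{k-1})X'z_{k-1}\quad\text{with }\ell_k>0.\tag{5}$$
If the orthonormalization meets a dependent vector, continue with a measurable choice of $z_k$ and use (5) as the definition. We shall see that w.o.p. this does not happen.

Reveal $X'z_0,\ Xv_1,\ X'z_1,\ Xv_2,\dots$ in this order. Each multiplying vector is determined by what has been revealed before. At any later stage, let $L$ and $R$ project onto the left and right vectors already used. Conditionally, $(I-L)X(I-R)$ has the law of $(I-L)\tilde X(I-R)$, where $\tilde X$ is an independent standard normal matrix. The mean of $X$ is removed by the factor $I-L$, because $z_0$ is constant.

It follows that $\ell_k^2\sim\chi^2_{d-k+1}$ for $k\ge2$, so $\ell_k^2/p\approx1$. Also $X'z_0\sim N(\sqrt n\,\nu,I_d)$, so $\ell_1^2/p\approx\theta$. This is the first claim.

Next, $(I-L_k)Xv_k$ is conditionally $N(0,I-L_k)$. Adding an auxiliary $N(0,L_k)$ vector produces $g_k\sim N(0,I_n)$, independent of the past. By (5), $L_kXv_k=\ell_kz_{k-1}$. Thus
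$$Xv_k=g_k+\ell_kz_{k-1}-L_kg_k,\tag{6}$$
where $g_1,\dots,g_K$ are independent and $\|L_kg_k\|^2\sim\chi^2_k$. In particular, $\|L_kg_k\|/\sqrt p\approx0$.

*The weights.* Put $a_k=\sqrt{q_k-q_{k-1}}$ and $W_k=\sum_{j\le k}a_jg_j$. The $n$ rows of $(W_0,\dots,W_K)$ are independent copies of $(B_{q_0},\dots,B_{q_K})$, where $B$ is a Brownian motion. By (6), $\|Xm_k-W_k\|=O(\sqrt p)$ w.o.p. Since $\psi_k$ is Lipschitz and $p/n\to0$,
$$\|\psi_k(Xm_k)-\psi_k(W_k)\|/\sqrt n\approx0.$$

The variables $M_k=\psi_k(B_{q_k})$, $k<K$, form a martingale. Moreover $EM_k^2=(2/\pi)(1-q_k^2)^{-1/2}$, four times a bivariate normal density at the origin. With $M_{-1}=0$, their increments are orthogonal and have $L^2$ norms
$$\sigma_0=\sqrt{2/\pi},\qquad \sigma_k=\sqrt{(2/\pi)\{\zeta(q_k)-\zeta(q_{k-1})\}}>0\quad(k\ge1).$$

Let $S$ have a smooth even density supported in $[-1,1]$, and put $h(s)=E\operatorname{sgn}(s+\eta S)$. Consider the Gram matrix of the vectors $\psi_k(Xm_k)$ and $h'(W_K)$, divided by $n$. By Hoeffding's inequality it is $\approx$ the $L^2$ Gram matrix of the $M_k$ and $h'(B_1)$. The $M_k$ are linearly independent, so w.o.p. no dependent vector is met. Continuity of the Gram–Schmidt procedure gives
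$$\frac{z_k'h'(W_K)}{\sqrt n}\approx\frac{E[h'(B_1)(M_k-M_{k-1})]}{\sigma_k}=:\sigma_k(\eta).$$
Given the path up to time $q_k$, the conditional mean of $h'(B_1)$ is $E_S\psi_k(B_{q_k}+\eta S)$. This tends uniformly to $M_k$ as $\eta\to0$. Hence $\sigma_k(\eta)\to\sigma_k$.

*The objective.* For fixed $\eta$, Taylor's formula gives, w.o.p.,
$$\sum_ih(X_i'm_K)=\sum_ih(W_{K,i})+h'(W_K)'(Xm_K-W_K)+O(p).$$
The first sum on the right has bounded, independent, centered terms. Divide by $\sqrt{np}$ and use Hoeffding's inequality and (6) to get
$$\frac1{\sqrt{np}}\sum_ih(X_i'm_K)\approx a_1\sqrt\theta\,\sigma_0(\eta)+\sum_{k=2}^Ka_k\sigma_{k-1}(\eta).$$
As $\eta\to0$, the right side tends to $\sqrt{2/\pi}\,V(q;\theta)$.

It remains to replace $h$ by $\operatorname{sgn}$, uniformly over unit vectors $u$. Their difference is an average of the functions $\operatorname{sgn}(X_i'u+s)-\operatorname{sgn}(X_i'u)$ with $|s|\le\eta$. Each is nonzero with probability at most $\eta$. So the centered sum is at most $\omega(\eta)\sqrt{np}$ w.o.p., by Lemma 2.1.

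The mean of one term is $A(\nu'u)$, where $A(s)=2E\Phi(s+\eta S)-2\Phi(s)$. We have $A(0)=0$ and $|A'|\le C\eta$. The means therefore contribute at most $C\eta n\|\nu\|=O(\eta\sqrt{np})$. Since $\eta$ is arbitrary, the second claim follows. ∎

### 2.4 The exact value

**Theorem 2.1.** Assume (A1)–(A3), let $\beta$ be admissible, and put $\theta=1+\|\beta-\beta_0\|^2/c_n^2$.

(i) $U(\beta)=(1+o_P(1))\,c_n\Psi(\theta)$. If $\theta$ is bounded, then also $Z^*(\beta)=\sqrt{2/\pi}\,\Psi(\theta)+o_P(1)$.

(ii) There is an absolute constant $C$ such that, for every fixed $J\ge3$, with probability tending to one,
$$\Big(1-\frac{C\log J}{J}\Big)U(\beta)\le\hat U_J(\beta)\le U(\beta).$$

**Proof.** Passing to subsequences, assume that $\theta$ has a limit in $[1,\infty]$, again denoted by $\theta$. Let $\delta$ be the slope part of $\beta-\beta_0$.

*Case 1: $\theta<\infty$.* The vectors $X_i$ of step (a) are not normal, but they are close enough in entropy. Relative to $N(0,I_d)$, they have density
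$$\Lambda(z)=1-F(\delta'z)+F(-\delta'z).$$
Put $\nu=-2f(0)\delta$, so that $1+\|\nu\|^2/\rho^2\to\theta$. The corresponding density of $N(\nu,I_d)$ is $\Lambda_0(z)=\exp(\nu'z-\|\nu\|^2/2)$.

Both densities equal $1+\nu'z+o(\rho)$ in $L^4$ of the standard normal law, and $1/\Lambda_0$ is bounded in $L^2$. So the chi-square divergence $E(\Lambda-\Lambda_0)^2/\Lambda_0$ is $o(\rho^2)$. Let $P$ be the law of $X$, and $P_0$ its law in Proposition 2.3. Then $\mathrm{KL}(P\|P_0)=o(n\rho^2)=o(p)$. The entropy inequality
$$P(\mathcal E)\le\frac{\mathrm{KL}(P\|P_0)+\log2}{\log(1/P_0(\mathcal E))}$$
shows that any event holding w.o.p. under $P_0$ has $P$-probability tending to one.

Under $P_0$, w.o.p. $\hat\theta$ is one of finitely many numbers in $[\theta,\theta+3/J]$. Apply Proposition 2.3 to each of their schedules. Only the first term of $V$ depends on $\theta$, and it changes by at most $2/J$ when $\hat\theta$ is replaced by $\theta$. Since $\Psi$ is increasing, Lemma 2.4 shows that, with $P$-probability tending to one,
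$$\sqrt{\pi/2}\;Z(\beta,(0,m_K))\ge(1-CJ^{-1}\log J)\Psi(\theta).$$
By Proposition 2.1(ii), $\hat U_J(\beta)/c_n$ obeys the same lower bound, up to $o_P(1)$. In the other direction, (2), Proposition 2.2(i) and Lemma 2.2 give
$$U(\beta)/c_n\le\sqrt{\pi/2}\,Z^*(\beta)+o_P(1)\le\Psi(\theta)+o_P(1).$$
As $J$ is arbitrary, (i) follows, and then (ii) follows with a larger $C$.

*Case 2: $\theta=\infty$.* There is now no intercept, and $c_n\Psi(\theta)\sim\|\delta\|$. For a unit vector $v$, write $r(\beta)/x'v=-\delta'v+Y$. Here $Y$ has the law of $(e-\sigma g)/g'$, where $0\le\sigma\le\|\delta\|$, and $g,g'$ are standard normal variables independent of each other and of $e$. Thus $Y$ is symmetric.

There are $c,s_0>0$, depending only on $f$, such that
$$P(|e-\sigma g|\le s(1+\sigma))\ge cs\qquad(0<s\le s_0).$$
For $\sigma\ge1$ this follows by conditioning on $|e|\le1$. For $\sigma<1$, condition on a small value of $|g|$ and use (A2). Restricting to $|g'|\ge1$ gives $P(|Y|\le s(1+\|\delta\|))\ge c's$.

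By Lemma 2.1 with $\eta=1$, the empirical distribution functions of the ratios are uniformly within $O_P(\rho)$ of the true ones. Consequently
$$\sup_v|\mathrm{Med}_v(\beta)+\delta'v|=O_P(\rho(1+\|\delta\|))=o_P(\|\delta\|),$$
which proves (i).

The average of the $X_i$ is within $O_P(\rho)$ of its mean. That mean is parallel to $\delta$, and its norm is
$$E[|g|\,\mathbf 1\{|e|\le\|\delta\||g|\}]\ge c\min\{\|\delta\|,1\}\gg\rho.$$
So $|\delta'v_1|/\|\delta\|\to1$ in probability, and the direction $v_1$ gives (ii). ∎

**Remarks 2.1.**

(I) Suppose $N_v$ directions are drawn independently of the data, as in AA-UF-1 of Z19. By Hoeffding's inequality, the largest $|Z(\beta_0,v)|$ among them is $O_P(\sqrt{\log(2N_v)/p})$. By Proposition 2.1(ii), the output at $\beta_0$ is $o_P(U(\beta_0))$ whenever $\log N_v=o(p)$. AA-UF-4 evaluates the median along only two directions.

(II) The argument has no room to spare. At the true parameter, $q_*=2^{-1/2}$, which is exactly the inflection point in (3). For $\theta<1$, the trial function of Lemma 2.2 would fail to be concave. Every nonrandom $\beta$ has $\theta\ge1$, so this never occurs in Theorem 2.1.

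## 3. Depth of the PRD induced median

A parameter fitted to the data can cancel the linear part of $Z$. This corresponds to $\theta=0$. Define
$$\kappa=Q(0)=\inf_{\gamma\in\Gamma}\frac12\int_0^1\Big\{\frac{q\,\gamma(q)}{(1-q^2)^{3/2}}+\frac1{\gamma(q)}\Big\}dq.$$

**Theorem 3.1.** Assume (A1)–(A3), with or without an intercept. Then, in probability,
$$\frac1{c_n}\inf_{\beta\in\mathbb R^p}U(\beta)\to\kappa,\qquad\inf_{\beta\in\mathbb R^p}Z^*(\beta)\to\sqrt{2/\pi}\;\kappa.$$
Moreover, $\pi/\sqrt2\le\kappa<2.231$.

**Proof.** The upper bounds on both infima follow from Proposition 2.2(ii) and (2).

*Distant parameters.* Let $\beta=\beta_0-sv$ with $\|v\|=1$ and $s\ge6c_n$. Then $\mathrm{Med}_v(\beta)=\mathrm{Med}_v(\beta_0)+s$, so $U(\beta)\ge6c_n-U(\beta_0)$. Also $Z(\beta_0-sv,v)$ is nondecreasing in $s$. Hence Proposition 2.1 gives, uniformly,
$$Z^*(\beta)\ge6\sqrt{2/\pi}-Z^*(\beta_0)-o_P(1).$$
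Since $\kappa\le\Psi(1)<3$, Theorem 2.1 allows us to discard these $\beta$.

*Truncation.* We claim that $\mathcal Q(\xi_0^D)\to\kappa$ as $D\to\infty$. Clearly $\mathcal Q(\xi_0^D)\le\kappa$. For $D\ge3$, choose $\gamma_D\in\Gamma$ within $1/D$ of the infimum for $\xi_0^D$. We have $(\xi_0^D)''(q)\ge q$ and $\gamma_D(q)\ge(1-q)\gamma_D(0)$, so $\gamma_D(0)$ is bounded. By Helly's theorem, a subsequence converges pointwise to a nonnegative, nonincreasing, concave $\gamma$. Fatou's lemma gives $\mathcal P(\gamma;\xi_0)\le\lim_D\mathcal Q(\xi_0^D)$. In particular $\int1/\gamma<\infty$, so $\gamma\in\Gamma$. This proves the claim.

*Nearby parameters.* Put
$$\mathcal R(u)=\sqrt{\pi/2}\,Z(\beta_0,(0,u))-\bar g'u.$$
This is the process in the proof of Proposition 2.2 with $a=0$ and $\lambda=1$. Its summands have covariance $\xi_0(u'\tilde u)$.

Fix $\varepsilon\in(0,1)$, put $k=\lceil\varepsilon^{-2}\rceil$, and choose $D$ with $\mathcal Q(\xi_0^D)\ge\kappa-\varepsilon$. By (F2), with probability tending to one there are $k$ unit vectors at which $H_{\xi_0^D}\ge\kappa-2\varepsilon$ and whose average has norm at most $\sqrt2\,\varepsilon$.

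Take an $\eta$-net of size at most $(3/\eta)^d$. Let $\mathcal T$ be the set of $k$-tuples from the net whose average has norm at most $2\varepsilon$. If $\eta$ is a small enough constant, the Lipschitz bound in (F2) and Gaussian concentration give
$$E\max_{\mathcal T}\frac1k\sum_jH_{\xi_0^D}(u_j)\ge\kappa-3\varepsilon-o(1).$$
By Jensen's inequality, adding the independent centered terms of degree above $D$ cannot decrease this expectation. Lemma 2.3, with coordinates indexed by $\mathcal T$, therefore yields a random tuple in $\mathcal T$ with
$$\frac1k\sum_j\mathcal R(u_j)\ge\kappa-3\varepsilon-o_P(1).$$

Now let $\beta=\beta_0+c_nb$ with $\|b\|\le6$, and let $b_1$ be the slope part of $b$. By Proposition 2.1(i), uniformly in $b$,
$$\sqrt{\pi/2}\,\max_jZ(\beta,(0,u_j))\ge\frac1k\sum_j\mathcal R(u_j)-2\varepsilon\|\bar g-b_1\|-o_P(1)\ge\kappa-17\varepsilon-o_P(1).$$
Together with (2), this proves both lower bounds.

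*The constant.* The arithmetic–geometric mean inequality gives
$$\kappa\ge\int_0^1\sqrt{\zeta'}=2\int_0^\infty\frac{ds}{1+s^4}=\frac\pi{\sqrt2}=2.2214\ldots$$
For the upper bound, let $\gamma=\gamma_0$ on $[0.95,1)$, and let $\gamma$ be linear on $[0,0.95]$ with $\gamma(0)=2.41$. Its slopes to the left and right of $0.95$ are $-2.348\ldots$ and $-2.710\ldots$, so $\gamma\in\Gamma$ by (3). The integrals are elementary. The interval $[0,0.95]$ contributes less than $1.1070$, and $[0.95,1)$ contributes less than $1.1235$. ∎

Thus any PRD induced median satisfies $U(T^*_{PRD})/U(\beta_0)\to\kappa/\Psi(1)$ in probability. This ratio lies between $0.81$ and $0.82$.

## 4. Regression depth and halfspace depth

Up to the convention for ties, the sample regression depth of RH99 is
$$\mathrm{RD}(\beta)=\frac1n\min_{v\in\mathbb S^{p-1}}\#\{i:r_i(\beta)\,w_i'v\ge0\}.$$

**Corollary 4.1.** (i) Assume (A1)–(A3), and let $\beta$ be admissible with $\theta$ bounded. Then
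$$\mathrm{RD}(\beta)=\frac12-\Big(\frac{\Psi(\theta)}{\sqrt{2\pi}}+o_P(1)\Big)\sqrt{\frac pn},\qquad\max_{\beta\in\mathbb R^p}\mathrm{RD}(\beta)=\frac12-\Big(\frac{\kappa}{\sqrt{2\pi}}+o_P(1)\Big)\sqrt{\frac pn}.$$

(ii) Assume (A3). Consider $n$ independent observations from a nondegenerate elliptical law on $\mathbb R^p$ with no atom at its center. The sample halfspace depth of the center is
$$\frac12-\Big(\frac{2\sqrt2+\pi+2\log(1+\sqrt2)}{4\sqrt\pi}+o_P(1)\Big)\sqrt{\frac pn}.$$

**Proof.** Almost surely, for all $\beta$ and $v$, at most $2p$ of the products $r_i(\beta)w_i'v$ vanish. Hence $\mathrm{RD}(\beta)=\frac12-\frac\rho2Z^*(\beta)+O(\rho^2)$ uniformly in $\beta$, and (i) follows from Theorems 2.1 and 3.1.

For (ii), move the center to the origin. Its depth is unchanged by nonsingular linear maps and by positive rescaling of individual observations. So we may take the sample to be standard normal. It then has the law of $\{s_ix_i\}$, and the depth has the law of $\mathrm{RD}(\beta_0)$ in the model without intercept. ∎

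Equivalently, the largest empirical correlation of a halfspace with $n$ random signs on standard normal points is $(2.1813\ldots+o_P(1))\sqrt{p/n}$. By the proof of Theorem 2.1, AA-UF-4 finds a halfspace attaining any fixed fraction of it below one, with probability tending to one.

## 5. Concluding remarks

Under (A1)–(A3), the unfitness of an admissible parameter has an explicit asymptotic value. It can be computed to any fixed relative accuracy in time linear in the size of the data. This provides an asymptotic benchmark for approximate algorithms in dimensions where exact computation is out of reach.

The results have limits. They concern uncontaminated samples with normal carriers. They give no rate of convergence, so they should not be read as numerical predictions at $p=20$ and $n=100$. With an intercept, Theorem 2.1 covers only parameters near $\beta_0$ that share its intercept.

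The guarantee for AA-UF-4 does not cover parameters fitted to the same data. In particular, Theorem 3.1 gives the depth of the median but no algorithm for attaining it. The concavity used in Lemma 2.2 fails at $\theta=0$, and it remains open whether any polynomial-time algorithm reaches the constant $\kappa$.
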